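# The Limits of Persuading Returning Agents in Human-in-the-loop Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A review platform learns only when its users try new options, and those users return and remember what they tried. Hu and Duan regulate such users by switching communication off. We ask how much better an arbitrary mechanism without payments could do.

We first prove an inequality for every prior, discount factor, mechanism and equilibrium, with rewards in $[0,1]$: the expected quadratic variation of the quality an agent consumes is at most four times her optimal discounted regret when alone. We then consider $N$ agents, $T$ slots and unlimited i.i.d. options whose prior has a polynomial upper tail of exponent $\beta$. For deterministic rewards, the least regret over all mechanisms is
$$\Theta\big(N+(NT)^{\beta/(\beta+1)}+N^{1-1/\beta}\,T\,h^{-1/(\beta+1)}\big),$$
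where $h$ is the agents' effective horizon. One blackout followed by one publication attains this order in every equilibrium. For Bernoulli rewards and a discount factor below one, a mechanism of the same form attains the optimal order of long-run average regret.

We obtain two sharper results for myopic agents with deterministic rewards. For continuous priors, we find the exact number of explorations per agent that persuasion can obtain from a large crowd, which is $\sqrt2e^{\pi/4}$ for the uniform prior. For arbitrary priors, some finite crowd can achieve sublinear regret if and only if the top of the support is an isolated atom.

## 1 Introduction

In human-in-the-loop learning (HILL), the people who read a platform's reviews also write them. Each prefers that somebody else try the unknown restaurant, so the crowd may settle too early.

Hu and Duan [1] model this with a fixed population facing many options. Their platform decides only when agents may communicate. They design no-communication windows for myopic agents and a one-time communication mechanism for non-myopic agents, and compare them with unrestricted sharing. This leaves open how much is lost by using so simple a tool.

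The literature on incentivized exploration suggests that the loss could be large. By hiding exploration among good recommendations, a platform can keep selfish agents exploring [2, 3] and, under conditions on the prior, reach optimal regret rates [4]. Selective disclosure also gives near-optimal rates [5]. In these works each agent acts once, and Immorlica et al. [5] list long-lived agents as an open direction. Agents also act once in the recent work of Chakarov et al. [6], where outside information can defeat recommendations, and of Koh and Li [7], where silence followed by disclosure is nearly efficient for two actions and a balanced prior.

Long-lived agents are standard in strategic experimentation, usually with a given observation structure [8, 9]. Barnea et al. [10] design a mechanism with a near-cooperative equilibrium for persistent agents who do not discount. The closest negative result we know is qualitative: Rosenberg et al. [11] show that discounting agents eventually act myopically under very general information structures. We know of no earlier bound on how many options an arbitrary mechanism can induce such agents to try.

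We prove such a bound and show that it is tight. The idea is that a returning agent can keep today's option if it pays well and go back to yesterday's otherwise. This rule gains from every fluctuation in quality, and the platform must keep offering something at least as good. Since quality is bounded, the total fluctuation is bounded too.

The contributions are as follows.

- *A limit on every mechanism (Section 3).* We prove the quadratic variation inequality for arbitrary priors and rewards in $[0,1]$. With i.i.d. options and a discount factor below one, it bounds the expected number of options ever tried, uniformly in the horizon.
- *The optimal regret over all mechanisms (Section 4).* For deterministic rewards and polynomial tails, we determine it up to constants for all $N$, $T$ and discount factors. One-time communication attains it in every equilibrium.
- *The exact power of persuasion (Section 5).* For myopic agents and deterministic rewards, we find the maximal exploration per agent in a large crowd for every continuous prior. We also characterize the priors under which a finite crowd can achieve sublinear regret.
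- *Stochastic rewards (Section 6).* For Bernoulli rewards, polynomial tails and a discount factor below one, one-time communication has the optimal order of long-run regret. Stochastic rewards are studied only by simulation in [1].

## 2 System Model and Problem Formulation

We use the environment of [1] and enlarge the class of mechanisms.

### 2.1 System Model

There are $N$ agents, slots $t=1,\dots,T$, and an unlimited supply of options with labels in $[0,1]$. The $j$-th option to be used by anyone has *quality* $\theta^{(j)}$. These qualities are i.i.d. with distribution $F$ on $[0,1]$, mean $\mu$ and variance $\sigma^2>0$. The top of the support is $1$. We call $1-\theta$ the *gap* and write $\bar F(\varepsilon)=\mathbb P(\theta\ge1-\varepsilon)$.

In each slot, agent $n$ either chooses an option whose label she knows or draws a new option with a uniformly random label. Let $x_n(t)$ be its quality. She observes a reward $r_n(t)\in[0,1]$ whose mean, given the qualities, the past and the current choices, is $x_n(t)$. Rewards are *deterministic* if $r_n(t)=x_n(t)$. They are *Bernoulli* if they lie in $\{0,1\}$ and are conditionally independent.

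Sections 4 and 6 use the usual tail condition for many-armed bandits [13], which every Beta distribution satisfies: for some $\beta,c_0,C_0>0$,
$$c_0\varepsilon^\beta\le\bar F(\varepsilon)\le C_0\varepsilon^\beta\qquad(0<\varepsilon\le1).\tag{1}$$
We put $\gamma=\beta/(\beta+1)$. The positive constants $c,C$, and those hidden in $\Theta(\cdot)$, depend only on $F$.

### 2.2 Problem Formulation

A *mechanism* sends each agent a private message at the start of each slot. The platform commits to it in advance. Messages may be randomized, may name unused options, and may depend on all past choices, rewards and reports. There are no payments unless stated.

Agents have perfect recall, randomize independently, and share a discount factor $\delta\in[0,1]$. A strategy profile is an *equilibrium* if no agent $n$ can raise
$$\mathbb E\sum_{s=t}^T\delta^{s-t}x_n(s)$$
by changing her strategy from any slot $t$ onward. The myopic and non-myopic agents of [1] have $\delta=0$ and $\delta=1$. The *effective horizon* is $h=\sum_{t=0}^{T-1}\delta^t$.

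Maximizing the social welfare of [1] is the same as minimizing
$$\mathrm{Reg}=\sum_{n=1}^N\sum_{t=1}^T\mathbb E[1-x_n(t)].$$
Let $\mathrm{Reg}^*$ be its infimum over all mechanisms and their equilibria. Let $Z$ be the number of distinct options used. Finally, let
$$R=\inf\ \mathbb E\sum_{t=1}^T\delta^{t-1}(1-x(t))\tag{2}$$
be the optimal discounted regret of a lone agent who receives no messages.

## 3 Analysis of General Mechanisms

Our first result needs none of the symmetry of the model.

**Theorem 3.1.** *Allow any set of options and any joint prior on their qualities, with rewards in $[0,1]$. Define $R$ by (2) with $\theta^*-x(t)$ in place of $1-x(t)$, where $\theta^*$ is the supremum of the qualities. In every equilibrium of every mechanism, each agent satisfies*
$$\sum_{t=2}^T\mathbb E\big[(x_n(t)-x_n(t-1))^2\big]\le4R.$$
*If nonnegative payments of expected total $B_n$ are added to her utility, the bound becomes $4R+2B_n$.*

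Trying an unused option adds at least $\sigma^2$ to this sum in expectation, whether or not the agent knows that she is exploring.

**Corollary 3.2.** *In the model of Section 2, every equilibrium of every mechanism satisfies*
$$\mathbb EZ\le5NR/\sigma^2.$$
*Payments of expected total $B$ add at most $2B/\sigma^2$. Without payments, if $\delta<1$ and $F$ has no atom at $1$, then $\liminf_{T\to\infty}\mathrm{Reg}^*/T>0$ for every $N$.*

Both proofs are in Appendix A. The bounds cover private recommendations, observation networks and threats of exclusion alike.

Memory is what drives them. With deterministic rewards, an agent who appeared only once would have no alternative worth more than $\mu$, so she would obey the cooperative policy.

## 4 Order-optimal Decentralized Communication Mechanism

### 4.1 Regret Lower Bound

The crowd can only exploit options that somebody has tried, so Corollary 3.2 limits its welfare.

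**Proposition 4.1.** *Assume (1), with deterministic or Bernoulli rewards. For all $N$, $T$ and $\delta\in[0,1]$,*
$$\mathrm{Reg}^*\ge c\,\Lambda,\qquad\text{where }\ \Lambda=N+(NT)^\gamma+NT\,(Nh^\gamma)^{-1/\beta}.$$
*The first two terms also bound the regret of fully obedient agents.*

The proof is in Appendix B. The third term is the cost of incentives.

### 4.2 One-time Communication Mechanism

The matching mechanism has the form proposed in [1] for non-myopic agents.

> **Mechanism $\mathcal M_\tau$.** Send no messages in slots $1,\dots,\tau$. At the end of slot $\tau$, publish all choices and rewards. Send nothing afterwards.

An agent's own record does not affect what she learns from others. Truthful sharing is therefore also optimal when it is voluntary, as it is in [1].

**Theorem 4.2.** *Assume (1) and deterministic rewards. For any $N$, $T$ and $\delta\in[0,1]$, let*
$$\tau=\Big\lceil\tfrac12\min\{h,\ TN^{-1/\beta}\}\Big\rceil.$$
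*Then $\mathcal M_\tau$ has an equilibrium, and each of its equilibria has $\mathrm{Reg}\le C\Lambda$. Hence $\mathrm{Reg}^*=\Theta(\Lambda)$.*

The proof is in Appendix C. The worst equilibrium of one-time communication is thus within a constant factor of the best equilibrium of any mechanism. For uniform $F$,
$$\mathrm{Reg}^*=\Theta\big(N+\sqrt{NT}+T/\sqrt h\big).$$

Taking $\delta=1$ shows that the cooperative regret is $\Theta(N+(NT)^\gamma)$. The ratio of $\mathrm{Reg}^*$ to it is therefore
$$\Theta\Big(1+\big(T/(hN^{1/\beta})\big)^{1/(\beta+1)}\Big).$$
Selfishness costs only a constant factor up to the horizon $hN^{1/\beta}$, and a growing factor after it. Far beyond that horizon, Corollary 3.2 and inequality (8) below show that reaching the cooperative order requires payments of at least order $(NT)^\gamma$. This is the order of the entire cost of exploration.

## 5 Persuasion Mechanisms for Myopic Agents

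In this section $\delta=0$ and rewards are deterministic. Under (1), Theorem 4.2 leaves only constant factors for persuasion to win. We first measure that gain and then drop (1).

### 5.1 Maximal Exploration per Agent

Let $q(m)=\min\{1,(1-m)/(1-\mu)\}$. An agent holding quality $m$ accepts a lottery between an unused option and a perfect one when the unused option has probability at most $q(m)$. Define
$$\kappa=\exp\int_0^1\frac{q(m)}{1-q(m)F(m)}\,dF(m).$$

**Theorem 5.1.** *Let agents be myopic, rewards deterministic and $F$ continuous. Every equilibrium of every mechanism has $\mathbb EZ\le\kappa N$. Conversely, for each $\eta>0$ and all sufficiently large $N$ and $T$, some mechanism has an equilibrium with $\mathbb EZ\ge(\kappa-\eta)N$.*

The proof is in Appendix D. The mechanism hides exploration behind a good recommendation, as in [2, 4].

For uniform $F$,
$$\kappa=\sqrt2\,e^{\pi/4}\approx3.10,$$
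whereas a long blackout yields two explorations per agent. Appendix D also shows that in this case:

- every mechanism has $\mathrm{Reg}\ge T/(2\kappa)$;
- a long blackout has $\mathrm{Reg}/T\to N/(2N+2)$ as $T\to\infty$;
- persuasion brings the long-run value of $\mathrm{Reg}/T$ down to at most $1/\kappa+o(1)$ as $N\to\infty$.

For a large crowd, the best mechanism therefore improves on a long blackout by a factor between $1.55$ and $3.11$.

### 5.2 When Persuasion Removes Linear Regret

Now let $F$ be arbitrary. Put $p=\mathbb P(\theta=1)$, and let $v$ be the essential supremum of $\theta$ on $\{\theta<1\}$. Thus $v<1$ exactly when the top of the support is an isolated atom.

**Theorem 5.2.** *Let agents be myopic and rewards deterministic.*

*(a) If $(1-p)^{N-1}(1-\mu)\le1-v$, then $\mathrm{Reg}^*\le N(N+1+1/p)$ for all $T$.*

*(b) If $\big(\mathbb E[(1-\theta)^{1/N}]\big)^N>1-v$, then $\inf_T\mathrm{Reg}^*/T>0$.*

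*Consequently, $\mathrm{Reg}^*=o(T)$ for some finite $N$ if and only if $v<1$.*

The proof is in Appendix E. When $\mu<v<1$, communication windows have linear regret, because nobody explores again if all first rewards lie in $(\mu,1)$. Persuasion has bounded regret for large $N$. So Theorem 4.2 needs some condition on the tail.

## 6 Decentralized Communication Mechanism for Stochastic Rewards

With noise, a good option must be used many times before it can be recognized. A long blackout achieves this because different agents settle on different options.

**Theorem 6.1.** *Assume (1), Bernoulli rewards and $\delta\in[0,1)$. For every $N$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^*}{NT}\ge c\,N^{-1/\beta}(1-\delta)^{1/(\beta+1)}.$$
*With $\tau=\lceil\sqrt T\rceil$, the mechanism $\mathcal M_\tau$ has equilibria, and every sequence of them satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}}{NT}\le C\,N^{-1/\beta}(1-\delta)^{1/(\beta+1)}.$$

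The proof is in Appendix F. This choice of $\tau$ requires no knowledge of $F$, $N$ or $\delta$.

## 7 Conclusions

Returning agents limit every information mechanism through one quadratic variation inequality. With many options and polynomial tails, one-time communication meets the resulting regret bound up to a constant. This holds at every horizon for deterministic rewards, and in the long run for Bernoulli rewards with $\delta<1$. We have not determined the exact constant in $\mathrm{Reg}^*$, the exact crowd size in Theorem 5.2, or the finite-horizon optimum for Bernoulli rewards.

## A Proofs of Theorem 3.1 and Corollary 3.2

Fix an agent and drop her index. Let $\ell_t=\mathbb E[\theta^*-x(t)]$, and let $\pi_t$ be her expected payment in slot $t$.

For $t\le T+1$, let $g_t$ be the infimum of $\mathbb E[\theta^*-\theta_b]$ over the possibly randomized choices $b$ that she could make with her information at the start of slot $t$. Then $g_t\ge0$, and perfect recall makes $g_t$ nonincreasing. Also $g_1\le R$, since she can copy a lone agent's first choice.

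**Step 1: her total sacrifice is bounded.** Put
$$D_t=\sum_{s=t}^T\delta^{s-t}(\ell_s-\pi_s),\qquad h_t=\sum_{s=t}^T\delta^{s-t}.$$
She can ignore the platform, so $D_1\le R$. She can choose an option in slot $t$ and keep it, so $D_t\le h_tg_t$.

Since $\ell_t-\pi_t=D_t-\delta D_{t+1}$, for each $u$ we have
$$\sum_{t=u}^T(\ell_t-\pi_t)=D_u+(1-\delta)\sum_{t=u+1}^TD_t.\tag{3}$$
Taking $u=1$ and using $(1-\delta)h_t\le1$ gives
$$\sum_{t=1}^T\ell_t\le R+B_n+\sum_{t=2}^Tg_t.\tag{4}$$
The same telescoping gives $T-u+1=h_u+(1-\delta)\sum_{t>u}h_t$. Without payments, (3) and $D_t\le h_tg_u$ for $t\ge u$ therefore yield a bound that we use later:
$$\sum_{t=u}^T\ell_t\le(T-u+1)\,g_u.\tag{5}$$

**Step 2: she can gain from fluctuations.** For $2\le t\le T$, consider the following choice in slot $t+1$. With probability $r(t)$ she takes the option of slot $t$, and otherwise that of slot $t-1$. Its expected quality is $\mathbb E[x(t)^2+(1-x(t))x(t-1)]$. Hence
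$$\mathbb E\big[x(t)(x(t)-x(t-1))\big]\le\ell_{t-1}-g_{t+1}.$$
Let $S$ be the sum in the theorem. Sum over $t$, use $2a(a-b)=(a-b)^2+a^2-b^2$, and apply (4):
$$\tfrac12S+\tfrac12\mathbb E[x(T)^2-x(1)^2]\le\sum_{t=1}^{T-1}\ell_t-\sum_{t=3}^{T+1}g_t\le R+B_n+g_2-\ell_T.$$
Finally,
$$\tfrac12(x(1)^2-x(T)^2)\le\tfrac12\big((\theta^*)^2-x(T)^2\big)\le\theta^*-x(T),$$
and the last expression has mean $\ell_T$. Thus $S\le2(R+B_n+g_2)\le4R+2B_n$. ∎

**Proof of the corollary.** Here $\theta^*=1$. Given the past and the choice of an option unused before slot $t$, the quality $x_n(t)$ has law $F$. The conditional mean of $(x_n(t)-x_n(t-1))^2$ is then at least $\sigma^2$. So
$$\mathbb EZ\le N+(4NR+2B)/\sigma^2.$$
The stated bounds follow from $\sigma^2\le1-\mu\le R$.

Let $z=\mathbb EZ$, and let $M$ be the best quality used. The event $\{Z\ge j\}$ is independent of $\theta^{(j)}$, so a union bound gives $\mathbb P(M\ge1-\varepsilon)\le z\bar F(\varepsilon)$. For any strategy profile, therefore,
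$$\frac{\mathrm{Reg}}{NT}\ge\mathbb E[1-M]\ge\int_0^1(1-z\bar F(\varepsilon))^+\,d\varepsilon.\tag{6}$$
If $\delta<1$, then $R\le1/(1-\delta)$, so $z$ is bounded uniformly in $T$. If $F$ has no atom at $1$, then $\bar F(\varepsilon)\to0$ as $\varepsilon\to0$, and the integral is bounded away from zero. ∎

For $\delta<1$ and no payments, the bound on $\mathbb EZ$ also holds with an infinite horizon. Define $D_t$ and $h_t$ by infinite sums and treat $T$ as a cutoff. The right side of (3) gains the term $-\delta D_{T+1}\le0$, so (4) and Step 2 remain valid. Then let $T\to\infty$.

## B Proof of Proposition 4.1

We first show, for finite or infinite horizon, that
$$R\le Ch^\gamma.\tag{7}$$

With deterministic rewards, explore until the gap is at most $\varepsilon=h^{-1/(\beta+1)}$. This gives $R\le1/\bar F(\varepsilon)+h\varepsilon\le Ch^\gamma$.

With Bernoulli rewards, use a run strategy as in [12]. Discard an option at its first failure, unless its first $L$ rewards are successes, in which case keep it forever. By (1),
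$$\mathbb E\theta^L\ge\tfrac12\bar F\big(\tfrac1{2L}\big)\ge cL^{-\beta},\qquad\mathbb E[(1-\theta)\theta^L]\le\sum_{j\ge1}\frac jL\,e^{-(j-1)}C_0\Big(\frac jL\Big)^\beta\le CL^{-\beta-1}.$$
The regret is the expected discounted number of failures. At most $CL^\beta$ failures are expected before an option is kept, and the kept option has mean gap at most $C/L$. So $R\le C(L^\beta+h/L)$, and $L=\lceil h^{1/(\beta+1)}\rceil$ gives (7).

Next, (1) and (6) give
$$\frac{\mathrm{Reg}}{NT}\ge\mathbb E[1-M]\ge cz^{-1/\beta}.\tag{8}$$
The three terms of $\Lambda$ now follow in turn.

1. The first slot gives $\mathrm{Reg}\ge(1-\mu)N$.
2. First uses of options give $\mathrm{Reg}\ge(1-\mu)z$. With (8), $\mathrm{Reg}\ge c\max\{z,NTz^{-1/\beta}\}\ge c(NT)^\gamma$.
3. In equilibrium, Corollary 3.2 and (7) give $z\le CNh^\gamma$. Substituting in (8) gives the last term.

Only the third step uses incentives. ∎

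## C Proof of Theorem 4.2

Since $\tau-1<h/2$ and $(1-\delta)h\le1$,
$$(\tau-1)(1-\delta)\le\tfrac12,\qquad\delta^{\tau-1}\ge\tfrac12.\tag{9}$$
Let $M_\tau$ be the best quality found by slot $\tau$. After publication, every agent faces the same single-agent problem. Its optimal value $U(M_\tau)$ is nondecreasing in $M_\tau$.

**Existence.** For $\delta=0$, greedy play is an equilibrium. For $\delta>0$, an agent's payoff is her own expected discounted reward up to slot $\tau$ plus the common term $\delta^\tau\mathbb EU(M_\tau)$. Define the potential as the sum of the $N$ own terms and one copy of the common term. A maximizer of the potential, followed by optimal play after publication, is an equilibrium.

A maximizer exists by the compactness argument of [14]. A strategy gives the probability of each of finitely many action sequences as a nonanticipating function of the agent's first $\tau$ draws. These functions form a weak-$*$ compact set. The potential is continuous on the product of these sets, because draws are independent across agents and each integrand is an $L^1$ limit of sums of products.

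**Every agent explores enough.** Put $\varphi(m)=\mathbb E(\theta-m)^+$ and
$$\varepsilon_0=\min\big\{1,\ 2(4/(c_0\tau))^{1/(\beta+1)}\big\}.$$
Then $\bar F(\varepsilon_0)=\Theta(\tau^{-\gamma})$. Since $\varphi(1-\varepsilon)\ge c_0(\varepsilon/2)^{\beta+1}$, we have $\varphi(m)>4/\tau$ whenever $1-m>\varepsilon_0$.

We claim that an agent explores in slot $t$ if $2\le t\le\tau/2$ and her best quality $m$ has $1-m>\varepsilon_0$. Suppose she does not. Reusing options teaches her nothing, so her continuation is a mixture of two kinds of plan. Each can be strictly improved.

- *She does not explore again by slot $\tau$.* Exploring now and then exploiting gains at least $-1+\varphi(m)(\tau-t)/2>0$ by (9). It does not lower $M_\tau$.
- *She next explores in slot $s$, where $t<s\le\tau$.* Let her instead explore in slot $s-1$ and exploit in slot $s$, the exchange used in [1]. Her state after slot $s$ has the same law. Her gain is a positive multiple of $\delta\varphi(m)-(1-\delta)(m-\mu)$. This is positive, because (9) gives $\delta\ge1/2$ and $1-\delta\le1/\tau$.

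This proves the claim. Let $k=\max\{1,\lfloor\tau/2\rfloor\}\ge\tau/3$. Each agent explores until she has found a gap at most $\varepsilon_0$ or has tried $k$ options.

For $\varepsilon\ge\varepsilon_0$, she fails to find a gap at most $\varepsilon$ with probability at most $(1-\bar F(\varepsilon))^k$. For $\varepsilon<\varepsilon_0$, she finds one with probability at least
$$\frac{\bar F(\varepsilon)}{\bar F(\varepsilon_0)}\Big(1-(1-\bar F(\varepsilon_0))^k\Big)\ge c\tau^\gamma\varepsilon^\beta,$$
since $k\bar F(\varepsilon_0)\ge c$. In both cases she fails with probability at most $\exp(-c\tau^\gamma\varepsilon^\beta)$. Agents are independent before publication, so
$$\mathbb E[1-M_\tau]\le\int_0^1e^{-cN\tau^\gamma\varepsilon^\beta}d\varepsilon\le C(N\tau^\gamma)^{-1/\beta}=:\Delta.\tag{10}$$
By (5), each agent's regret after slot $\tau$ is at most $T\Delta$.

**No agent explores too much.** An agent could explore until her gap is at most $\varepsilon_0$, exploit for the rest of the blackout, and take the best published option from slot $\tau+1$ on. The others do not observe this deviation before publication, so (10) still holds. Her equilibrium discounted regret is therefore at most
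$$1/\bar F(\varepsilon_0)+\tau\varepsilon_0+T\Delta\le C\tau^\gamma+T\Delta.$$
By (9), her undiscounted regret up to slot $\tau$ is at most twice this. Altogether,
$$\mathrm{Reg}\le CN\tau^\gamma+CNT(N\tau^\gamma)^{-1/\beta}.$$
Our choice of $\tau$ satisfies
$$c\min\{Nh^\gamma,(NT)^\gamma\}\le N\tau^\gamma\le N+(NT)^\gamma.$$
Since $NT(NT)^{-\gamma/\beta}=(NT)^\gamma$, we obtain $\mathrm{Reg}\le C\Lambda$. ∎

## D Proof of Theorem 5.1

For $m\in[0,1]$, let $m_0=m$ and $m_j=m_{j-1}\vee\theta_j$, where the $\theta_j$ are i.i.d. with law $F$. Define
$$V(m)=\sum_{k\ge0}\mathbb E\prod_{j=0}^kq(m_j),\qquad A(m)=1+\mathbb EV(m\vee\theta).$$
Both functions are nonincreasing, and $V=qA$. They are bounded because $q(m_j)\le q(\theta_j)$ and $\mathbb Eq(\theta)<1$.

Let $K(m)=1+\int_m^1V\,dF$. Then $A=K+FV$, so $V=qK/(1-qF)$. Since $dK=-V\,dF$, $K(1)=1$ and $F$ is continuous, we get $A(0)=K(0)=\kappa$.

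**Upper bound.** Fix an agent and a slot $t\ge2$. Let $H$ be her information, $m$ her best past reward, and $x$ her current quality. Let $I$ indicate that her current option was unused before this slot. We claim that
$$\mathbb E[I+V(m\vee x)\mid H]\le V(m).\tag{11}$$
Given $H$ and $I=1$, the quality $x$ has law $F$. So $I+V(m\vee x)$ has conditional mean $A(m)$, and $1-x$ has conditional mean $1-\mu$.

If $m\le\mu$, then $A(m)=V(m)$, and (11) follows from monotonicity.

If $m>\mu$, monotonicity of $A$ gives $V(m\vee x)\le(1-x)A(m)/(1-\mu)$. Using this on $\{I=0\}$, the left side of (11) is at most
$$\frac{A(m)}{1-\mu}\,\mathbb E[1-x\mid H]\le\frac{A(m)(1-m)}{1-\mu}=V(m),$$
because a myopic agent can secure $m$.

Summing (11) over slots, the agent chooses at most $1+\mathbb EV(\theta)=\kappa$ unused options in expectation. Hence $\mathbb EZ\le\kappa N$.

**A matching mechanism.** Fix $0<\varepsilon<1-\mu$ and an integer $L$. Call an option *good* if its gap is at most $\varepsilon$, and put
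$$q_\varepsilon(m)=\min\Big\{1,\frac{(1-\varepsilon-m)^+}{1-\varepsilon-\mu}\Big\}.$$

1. Everyone explores in slot 1. The *reserve* of agent $n$ is the good option found by the lowest-indexed other agent who found one, if any did.
2. In slots $2,\dots,L$, each agent who has a reserve and whose best reward is $m<1-\varepsilon$ receives one label. It is a random unused label with probability $q_\varepsilon(m)$, and her reserve otherwise. Other agents receive nothing.
3. After slot $L$, everything is published.

The label is uniformly distributed in both cases, so it does not reveal which case occurred. Its expected quality is at least
$$q_\varepsilon(m)\mu+(1-q_\varepsilon(m))(1-\varepsilon)\ge m\vee\mu.$$
Following all suggestions and otherwise acting greedily is therefore an equilibrium.

An agent has a reserve with probability $1-(1-\bar F(\varepsilon))^{N-1}$, independently of her own draws. In that case her expected number of explorations by slot $L$ is
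$$\kappa'=\sum_{k=0}^{L-1}\mathbb E\prod_{j=1}^kq_\varepsilon(m_j),\qquad m_0=0.$$
Since $q_\varepsilon\le q$ and $q_\varepsilon\to q$, dominated convergence gives $\kappa'\to V(0)=\kappa$ as $\varepsilon\to0$ and $L\to\infty$. ∎

**The uniform case.** Substituting $u=2m-1$ on $[1/2,1]$ gives
$$\ln\kappa=\ln2+\int_0^1\frac{1-u}{1+u^2}\,du=\frac{\ln2}2+\frac\pi4.$$
Inequality (6) with $z\le\kappa N$ gives $\mathrm{Reg}\ge T/(2\kappa)$.

Under $\mathcal M_{\lceil\sqrt T\rceil}$, the limiting best quality is the maximum of $N$ uniform draws from $[1/2,1]$. Its mean gap is $1/(2N+2)$.

Under the mechanism above, all agents have reserves except with probability exponentially small in $N$. The exploration sequences that they would generate with reserves are independent. Each ends no later than its first good option, so for $y\le\varepsilon$ it contains a gap at most $y$ with probability $\kappa'y$. The best published option thus has mean gap at most
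$$\int_0^\varepsilon(1-\kappa'y)^N\,dy+o(1/N)\le\frac{1+o(1)}{\kappa'N}.$$

## E Proof of Theorem 5.2

**(a)** The hypothesis implies $v<1$, and hence $p>0$. Everyone explores in slot 1. From slot 2 on, the platform calls one agent per slot in cyclic order. It sends her the label of a perfect option if one has been found, and a random unused label otherwise. A called agent follows the suggestion unless she already holds a perfect option. All other choices are greedy.

Let $\xi_t$ be the quality of the unused option that would be offered in slot $t$. Consider a called agent without a perfect option. At her first call, consider the other agents' $N-1$ draws in slot 1. At a later call, consider the $N-1$ variables $\xi_s$ since her previous call.

In either case these draws are independent of her information. If any of them equals $1$, a perfect option has been found. Her suggestion therefore has conditional mean gap at most
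$$(1-p)^{N-1}(1-\mu)\le\min\{1-v,1-\mu\},$$
so following it is optimal.

The first $t\ge2$ with $\xi_t=1$ has mean $1+1/p$. Everyone holds a perfect option at most $N$ slots later, which proves (a).

**(b)** Choose $u<v$ close to $v$, and then $u'<1$ and $\alpha<1$ close to $1$. With $\psi(x)=\max\{1,(1-x)/(1-u)\}$, the hypothesis lets us arrange that
$$\mathbb P(u\le\theta\le u')>0,\qquad\rho:=\mathbb E\big[\psi(\theta)^{\alpha/N};\ \theta\le u'\big]>1.$$
For each agent define
$$W_n(t)=\mathbf 1\{x_n(1)\ge u\}\Big(1-\max_{s\le t}x_n(s)\Big)\prod_{s=2}^t\psi(x_n(s)).$$
For $m\ge u$ we have $(1-m\vee x)\psi(x)\le1-x$. A myopic agent with best past reward $m$ and information $H$ has $\mathbb E[1-x\mid H]\le1-m$. So $W_n$ is a nonnegative supermartingale in her own filtration, with $W_n(1)\le1$.

Let $W_n^*=\max_tW_n(t)$. The maximal inequality gives $\mathbb P(W_n^*\ge y)\le1/y$, so $\mathbb E(W_n^*)^\alpha\le1/(1-\alpha)$. By Hölder's inequality,
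$$\mathbb E\prod_n(W_n^*)^{\alpha/N}\le\frac1{1-\alpha}.\tag{12}$$

Let $E_k$ be the event that $\theta^{(j)}\in[u,u']$ for $j\le N$ and $\theta^{(j)}\le u'$ for $N<j\le2N+k$. Put
$$Y=\mathbf 1_{E_k}\prod_{j=N+1}^{N+k}\psi(\theta^{(j)})^{\alpha/N}.$$
On $E_k\cap\{Z\ge N+k\}$, let $t$ be the slot in which option number $N+k$ is first used. Every first reward is at least $u$, and every option used by slot $t$ has quality at most $u'$. Options $N+1,\dots,N+k$ were first used after slot 1. Hence
$$\prod_nW_n(t)^{\alpha/N}\ge(1-u')^\alpha Y$$
on this event. By (12),
$$\mathbb E[Y;\ Z\ge N+k]\le J:=\frac{(1-u')^{-\alpha}}{1-\alpha}.$$

On the other hand, $\mathbb EY=\mathbb P(u\le\theta\le u')^NF(u')^N\rho^k$. Fix $k$ with $\mathbb EY\ge J+1$. This choice depends on neither $T$ nor the mechanism. Then $\mathbb E[Y;Z<N+k]\ge1$, and since $Y\le(1-u)^{-k}$,
$$\mathbb P(E_k,\ Z<N+k)\ge(1-u)^k.$$
On this event no used option has quality above $u'$. Thus $\mathrm{Reg}\ge NT(1-u')(1-u)^k$.

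Finally, if $v<1$ then (a) applies for large $N$. If $v=1$ then (b) applies for every $N$. ∎

## F Proof of Theorem 6.1

The lower bound follows from Proposition 4.1 as $T\to\infty$. For $\delta=0$, greedy play is an equilibrium. For $\delta>0$, the game is finite once options are named by their finder and order of discovery, so an equilibrium exists.

In this appendix $h=1/(1-\delta)$, and $R$ is a lone agent's optimal regret over an infinite horizon. Put $a=R/h$. By (7), $a\le Ch^{-1/(\beta+1)}$ and $Ra^\beta\le C$. For $\delta=0$, "optimal" means greedy in every slot.

**Step 1: optimal strategies of a lone agent.** This step is a special case of Gittins index theory [15, 16], and we include a proof.

Let $\omega$ be an option's record and $\mu(\omega)$ its posterior mean. For $\lambda\in[0,1]$, let $Q$ be the bounded solution of
$$Q(\omega)=\mu(\omega)-\lambda+\delta\,\mathbb E[Q(\omega')^+],$$
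where $\omega'$ is the record after one more use. By continuity, choose $\lambda$ so that $Q=0$ for the empty record. For a fixed number of uses, $\mu(\omega)$ is nondecreasing in the number of successes. By value iteration, so is $Q$.

Let $\Phi=\sum_jQ(\omega_j)^+$, summed over options, and let $\Phi'$ be its value one slot later. If the agent chooses option $k$, then given her history,
$$\mathbb E[r-\lambda+\delta\Phi']-\Phi=\min\{Q(\omega_k),0\}-(1-\delta)\sum_{j\ne k}Q(\omega_j)^+\le0.$$
The potential $\Phi$ starts at zero and grows at most linearly. Summing with discount weights shows that the expected discounted reward is at most $\lambda h$.

For $\delta>0$, equality holds exactly when the agent almost surely never chooses an option with $Q<0$ and never passes over an option with $Q>0$. For $\delta=0$ these rules describe greedy play. One strategy that obeys them is the *strict strategy*: keep the current option while $Q>0$, and otherwise draw a new one. So the rules characterize the optimal strategies.

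**Step 2: the options on which she settles.** Fix an optimal strategy, and let $z$ be the expected number of options it tries. The infinite-horizon form of Corollary 3.2 gives $z\le5R/\sigma^2$. By (8), $R\ge h\,\mathbb E[1-M]\ge chz^{-1/\beta}$, so $z\ge ch^\gamma$.

Almost surely she tries finitely many options. Let $G$ be the smallest gap among those she uses infinitely often. She can always start afresh, so her expected discounted regret from any slot on is at most $R$. Hence $\liminf_t\ell_t\le a$, and Fatou's lemma gives $\mathbb EG\le a$.

Let $s(\theta)$ be the probability that an option of quality $\theta$, used forever, has $Q>0$ after every use. By coupling the rewards, $s$ is nondecreasing.

The strict strategy tries $1/\mathbb Es(\theta)$ options on average, so $\mathbb Es(\theta)\ge\sigma^2/(5R)$. Its final option has law proportional to $s\,dF$ and mean gap at most $a$. Markov's inequality gives
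$$\mathbb E[s(\theta);\ 1-\theta\le2a]\ge\tfrac12\mathbb Es(\theta).$$
For $\varepsilon\le\min\{2a,1\}$, monotonicity and (1) now give
$$\mathbb E[s(\theta)\mid1-\theta\le\varepsilon]\ge\mathbb E[s(\theta)\mid1-\theta\le2a]\ge\frac c{Ra^\beta}\ge c.$$

Return to the arbitrary optimal strategy. If a newly tried option has $Q>0$ after every use, it is kept forever. These events are disjoint for different options, and an option's quality and reward sequence are independent of whether it is tried. Thus, for $\varepsilon\le\min\{2a,1\}$,
$$\mathbb P(G\le\varepsilon)\ge z\,\mathbb E[s(\theta);\ 1-\theta\le\varepsilon]\ge ch^\gamma\varepsilon^\beta.$$
For $\varepsilon>2a$, Markov's inequality gives $\mathbb P(G>\varepsilon)\le1/2$. So $N$ independent optimal agents satisfy
$$\mathbb E\min_nG_n\le\int_0^\infty e^{-cNh^\gamma\varepsilon^\beta}d\varepsilon+2^{1-N}a\le C(Nh^\gamma)^{-1/\beta}.\tag{13}$$

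**Step 3: passing to equilibria.** Take any sequence of equilibria with $T\to\infty$. By (5),
$$\frac{\mathrm{Reg}}{NT}\le\frac\tau T+g_{\tau+1},$$
where $g_{\tau+1}$ is the least mean gap of a choice based on the published data. Pass to a subsequence attaining the limit superior of $g_{\tau+1}$.

An agent has finitely many blackout histories of each length. A diagonal argument therefore gives a further subsequence along which their laws converge to those of $N$ independent infinite-horizon strategies.

These limit strategies are optimal. For $\delta>0$, equilibrium discounted regret is at most $R$. This bound passes to the limit on each finite initial segment, and hence on the whole horizon. For $\delta=0$, a limit of greedy strategies is greedy.

Fix $t_0$ and consider the following rule. Among options used at least $\sqrt{t_0}$ times in the first $t_0$ slots, choose one with the highest average reward in those slots. Choose arbitrarily if there is none. The rule is available after publication once $\tau\ge t_0$. Its mean gap converges along the subsequence to its mean gap under the limit strategies.

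Under those strategies only finitely many options are tried. By the strong law of large numbers, the rule's gap tends to $\min_nG_n$ almost surely as $t_0\to\infty$. Hence
$$\limsup_{T\to\infty}g_{\tau+1}\le\mathbb E\min_nG_n.$$
Since $(Nh^\gamma)^{-1/\beta}=N^{-1/\beta}(1-\delta)^{1/(\beta+1)}$, inequality (13) completes the proof. ∎
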